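# Limits of Identification When Indicators May Cause Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Silva and Scheines (2005) showed that covariance constraints can certify that two linear indicators have no common parent, for almost all parameters of the indicators and for arbitrary relations among the latents. They assume that no indicator is a parent of a latent. We determine what remains of this guarantee in acyclic models without that assumption.

For a single correlated pair the guarantee is lost: any covariance rule that is still sound applies with probability zero in every measurement model whose indicators have no children. For a clustering, most of it survives. Suppose that $k\ge2$ clusters of at least three indicators show the tetrad pattern of a pure model, with non-zero correlations and first-order partial correlations. Then, for almost all parameters, there are $2k-2$ indicators whose deletion leaves no edge and no common parent between different clusters. For every $k$, an example valid on an open set of parameters requires this many deletions.

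**Keywords:** latent variable models, tetrad constraints, faithfulness, causal discovery

## 1 Introduction

Graphical models with latent variables usually treat observed variables as passive measurements. The latents affect them, and they do not affect the latents. This can fail, as when a symptom of one condition contributes to another condition.

Silva and Scheines (2005) make passivity their assumption A1 and obtain an unusually strong kind of identification result. They do not assume faithfulness. The latent mechanisms are arbitrary, and only the linear parameters of the indicators need to be generic. Their conclusion singles out A1 as the remaining assumption about the graph. Since A1 has been removed for linear models (Dong et al., 2024), it is natural to ask whether it can be removed here too.

This paper answers the question for common parents, in acyclic models with linear indicators.

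1. Without A1, no covariance rule can usefully certify that a given correlated pair has no common latent parent. A sound rule applies to such a pair with probability zero in every model whose indicators have no children (Theorem 1). This covers tetrads, higher rank constraints, inequalities and all other measurable conditions.
2. Non-linearity is responsible. If the influence of the indicators propagates linearly, the rule CS1 of Silva and Scheines stays sound (Theorem 2).
3. Errors cannot be widespread. If $k\ge 2$ clusters of size at least three satisfy the constraints of a pure model (PC1–PC3 below), then almost surely every edge or common parent between clusters involves one of $2k-2$ exceptional indicators (Theorem 3).
4. The number $2k-2$ is optimal for every $k\ge2$ and all cluster sizes of at least three (Theorem 4).

The examples share one idea. A latent that depends on an indicator and on its parents can act as an unbiased estimator of a function of the indicator's coefficients. A fixed mechanism can then maintain a cancellation while those coefficients vary.

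Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives a small example. Section 5 treats single pairs and Section 6 treats clusterings. Proofs are in the Appendix.

## 2 Related work

Tetrad constraints are used to cluster indicators by Silva et al. (2003, 2006) and by Kummerfeld and Ramsey (2016). The work closest to ours is that of Silva and Scheines (2005). We take from it the notion of soundness and the technique of isolating one edge coefficient in a constraint. Their proofs treat the latent covariance matrix as a constant, so that each constraint is a polynomial identity. Without A1, that matrix is an unknown function of the coefficients.

Sullivant et al. (2010) characterize the rank constraints of linear models by trek separation. Dong et al. (2024) use these constraints to learn linear models in which observed variables may cause latents, assuming rank faithfulness. Spirtes (2013) extends trek separation to partially non-linear models. He supports faithfulness by letting the non-linear mechanisms vary in an analytic family that contains the linear ones. Boeken et al. (2024) also vary the mechanisms when they show that faithfulness for conditional independence is typical. In our setting the latent mechanisms are fixed and may be the worst possible.

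Kennaway (2015) describes violations of faithfulness in dynamical and control systems that survive changes of parameters. Our examples have a similar robustness in the parameters of the indicators, but they are static and acyclic. Building unbiased estimators from orthogonal polynomials and power series is a classical idea (see Voinov and Nikulin, 1993), which Lemma 2 adapts to measurement equations.

## 3 Approach

An *extended model* has a finite directed acyclic graph $G$ and a set $\mathbf O$ of observed nodes. The other nodes are latent. We assume:

B1. each observed variable satisfies $V=\sum_{P\in pa(V)}\lambda_{VP}P+\sqrt{\zeta_V}\,e_V$, where $\zeta_V>0$ and $e_V$ has mean zero and variance one;

B2. each latent is a fixed measurable function of its parents and its own noise;

B3. the noise variables are independent and have fixed distributions.

The parameter is $\theta=(\lambda,\zeta)$, restricted to values at which all nodes have finite positive variance. "Almost all", "null" and "probability zero" refer to Lebesgue measure on $\theta$. The functions in B2 do not depend on $\theta$.

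Assumption A1 forbids edges from observed nodes into latents, and we do not make it. Silva and Scheines also require that no two latents be perfectly correlated. Our examples satisfy this, and our positive results do not need it.

We write $\sigma_{AB}$ for the covariance of any two nodes, $\rho_{AB.Z}$ for a partial correlation, and $\Sigma(\theta)$ for the covariance matrix of $\mathbf O$. We fix a topological order $\prec$ of $G$. The symbol $\mathcal T(A,B,C,D)$ stands for the tetrad constraints
$$\sigma_{AB}\sigma_{CD}=\sigma_{AC}\sigma_{BD}=\sigma_{AD}\sigma_{BC}.$$
A set of observed variables is *non-degenerate* if $\sigma_{AB}\ne0$ and $\rho_{AB.Z}\ne0$ for all distinct $A,B$ in the set and all $Z\in\mathbf O\setminus\{A,B\}$.

A *rule* for the pair $X,Y$ is a Borel set $\mathcal R$ of covariance matrices. It is *sound* for a class of models if $\{\theta:\Sigma(\theta)\in\mathcal R\}$ is null in every model of the class where $X$ and $Y$ have a common latent parent. Silva and Scheines (2005, Lemma 4) show that the following rule for $X_1,Y_1$ is sound under A1:

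CS1. The six variables $X_1,X_2,X_3,Y_1,Y_2,Y_3$ form a non-degenerate set, $\mathcal T(X_1,Y_1,X_2,X_3)$ and $\mathcal T(X_1,Y_1,Y_2,Y_3)$ hold, and $\sigma_{X_1X_2}\sigma_{Y_1Y_2}\ne\sigma_{X_1Y_2}\sigma_{X_2Y_1}$.

Our task is the following.

- GOAL: *to find which conclusions about common parents remain valid, for almost all $\theta$, in every extended model.*

## 4 Example: a failure of CS1

In this example CS1 applies for almost every $\theta$, although $X_1$ and $Y_1$ are adjacent and also have a common latent parent. All sources and errors are independent standard Gaussians. Let
$$X_1=aL+\sqrt{\zeta_{X_1}}\,e_{X_1},\qquad Y_1=bL+cX_1+dU+\sqrt{\zeta_{Y_1}}\,e_{Y_1},$$
where $L$ and $U$ are latent sources.

Order the other indicators as $X_2\prec X_3\prec Y_2\prec Y_3$, and take a latent source $W_{ZZ'}$ for each pair $Z\prec Z'$ of them. Put $t_Z=1$ for $X_2,X_3$ and $t_Z=2$ for $Y_2,Y_3$. With $J_Z=Y_1+t_ZU$, define
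$$M_Z=J_Z+\sum_{Z'\succ Z}W_{ZZ'}-t_ZU\sum_{Z'\prec Z}J_{Z'}W_{Z'Z},\qquad Z=\lambda_ZM_Z+\sqrt{\zeta_Z}\,e_Z .$$
Each latent $M_Z$ is a fixed polynomial of degree at most three in its parents.

Write $s=\sigma_{X_1Y_1}$ and $u_t=\sigma_{Y_1Y_1}+td$. Then $\sigma_{M_ZX_1}=s$ and $\sigma_{M_ZY_1}=u_{t_Z}$. For $Z\prec Z'$,
$$\sigma_{M_ZM_{Z'}}=E[J_ZJ_{Z'}]-t_{Z'}E[J_ZU]=E[J_ZY_1]=u_{t_Z}.$$
Call the $X$'s cluster 1 and the $Y$'s cluster 2. For distinct $A,B$ in clusters $i,j$, these formulas give $\sigma_{AB}=\mu_A\mu_B\phi_{ij}$, where
$$\mu_{X_1}=s/u_1,\quad \mu_{Y_1}=1,\quad \mu_Z=\lambda_Z,\qquad \phi_{11}=\phi_{12}=u_1,\quad\phi_{22}=u_2 .$$
So the equalities of CS1 hold. Its inequality holds almost everywhere, because $\phi_{11}\phi_{22}-\phi_{12}^2=du_1$.

It remains to check non-degeneracy. The covariances are non-zero almost everywhere. Consider $(\sigma_{ZZ}\sigma_{AB}-\sigma_{AZ}\sigma_{BZ})/(\mu_A\mu_B)$ for each possible conditioning variable $Z$.

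- For $Z=Y_1$ it equals $-du_1$, $-2du_1$ or $-2du_2$.
- For $Z=X_1$ it equals $\sigma_{X_1X_1}\phi_{ij}-s^2$, which is strictly increasing in $\zeta_{Y_1}$.
- For the other $Z$ it is affine in $\zeta_Z$, with slope $\phi_{ij}$.

In each case it is non-zero almost everywhere.

## 5 Main results

One part of the argument of Silva and Scheines survives without A1. The *last* variable in a constraint can be replaced by any of its parents.

**Lemma 1** *In an extended model, almost every $\theta$ has the following properties. For every observed $V$, every parent $P$ of $V$, and all nodes $A,B,C\prec V$, not necessarily distinct:*

R1. *if $\sigma_{VA}=0$, then $\sigma_{PA}=0$; in particular, $\sigma_{VP}\neq0$;*

R2. *if $\sigma_{VA}\sigma_{CB}=\sigma_{VB}\sigma_{CA}$, then $\sigma_{PA}\sigma_{CB}=\sigma_{PB}\sigma_{CA}$.*

Earlier variables cannot in general be replaced, because later latents can track their coefficients. The next lemma shows how freely this can be done. A *cosine variable* is distributed as $\sqrt2\cos\omega$ with $\omega$ uniform on $[0,\pi]$. It is bounded, with mean zero and variance one.

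**Lemma 2** *Let $L,R_1,\dots,R_m$ be independent cosine variables. Let $H_1,\dots,H_m,e_1,\dots,e_m$ be bounded in absolute value by $\beta$ and jointly independent of $(L,R_1,\dots,R_m)$. For $r>0$ put*
$$U_t=H_t+rR_t,\qquad X_t=a_tL+c_tU_t+\sqrt{\zeta_t}\,e_t .$$
*Let $F(a,c)$ be real analytic near $(a^0,c^0)$, and let $\eta>0$. There are $\delta>0$ and a measurable function $\hat F$ of $L$ and $(R_t,U_t,X_t)_{t\le m}$, both determined by $F,a^0,c^0,r,\beta,\eta$, such that:*

1. *$|\hat F-F(a^0,c^0)|\le\eta$ everywhere;*
2. *$E\hat F=F(a,c)$ whenever all of $|a_t-a_t^0|$, $|c_t-c_t^0|$ and $\zeta_t$ are below $\delta$.*

For a matrix $\Sigma^0$ and positive vectors $s,v$, let $\Sigma^0[s,v]$ have off-diagonal entries $s_As_B\sigma^0_{AB}$ and diagonal $v$. In a measurement model with childless indicators, rescaling loadings and changing error variances moves the covariance matrix within such a family. An extended model can imitate this movement while concealing a common parent.

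**Lemma 3** *Let $\Sigma^0$ be positive definite with $\sigma^0_{XY}\ne0$. There is an extended model in which $X$ and $Y$ have a common latent parent and the following holds. Near some $\theta^0$ we have $\Sigma(\theta)=\Sigma^0[s(\theta),v(\theta)]$, where $\theta\mapsto(s,v)$ is a smooth submersion, $s(\theta^0)=\mathbf 1$ and $\Sigma(\theta^0)=\Sigma^0$.*

The concealed parent need not be weak. It has variance one, and its loading vector at $\theta^0$ can be any $w$ with support $\{X,Y\}$ such that $\Sigma^0-ww^\top$ is positive definite.

**Theorem 1** *The rule $\sigma_{XY}=0$ is sound for extended models. Conversely, let $\mathcal R$ be any rule for $X,Y$ that is sound for extended models. Then, in every model whose observed variables have no children, the set*
$$\{\theta:\ \Sigma(\theta)\in\mathcal R,\ \sigma_{XY}\ne0\}$$
*is null.*

Theorem 1 of Silva and Scheines exhibits one rule that is lost when the latents become non-linear. If A1 is also removed, every rule that separates correlated clusters of a pure measurement model is lost. Additional indicators do not help.

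The failure depends on non-linear transmission. Say that a model has *linear influence* if each latent is the sum of two terms:

- a fixed linear combination of those parents that are observed or have an observed ancestor;
- an arbitrary function of its other parents and its noise.

The coefficients in the first term need not be generic, and every model satisfying A1 qualifies.

**Theorem 2** *CS1 is sound for extended models with linear influence.*

## 6 Learning a clustering

Theorem 1 concerns a pair named in advance. We now ask how many conclusions can be wrong in the same model.

### 6.1 An upper bound

Let $\mathbf C=\{\mathbf C_1,\dots,\mathbf C_k\}$ partition a set $\mathbf O'\subseteq\mathbf O$ into $k\ge2$ clusters, each with at least three members. The *purity conditions* are:

PC1. $\sigma_{AC}\sigma_{BD}=\sigma_{AD}\sigma_{BC}$ for all distinct $A,B,C,D\in\mathbf O'$ with $A,B$ in the same cluster;

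PC2. $\sigma_{AB}\sigma_{CD}\ne\sigma_{AD}\sigma_{BC}$ for all distinct $A,B$ in one cluster and distinct $C,D$ in another;

PC3. $\mathbf O'$ is non-degenerate.

These hold almost surely in a pure measurement model, where each cluster measures its own latent, provided that no latent correlation is $0$ or $\pm1$. They make CS1 apply to every pair from different clusters.

Call two variables *linked* if they are equal, are adjacent, or have a common parent, latent or observed.

**Theorem 3** *In an extended model, the following holds for almost every $\theta$. If $\mathbf C$ satisfies PC1–PC3, one can delete two variables from each of $k-1$ clusters so that no two remaining variables in different clusters are linked. After deleting two suitable variables from the other cluster as well, no two remaining variables are adjacent.*

If $X\prec Y$ remain and lie in different clusters, the parents of $Y$ therefore d-separate $Y$ from $X$ and from the parents of $X$. If all clusters have size at least $m$, then at most a fraction $4/m$ of the pairs from different clusters are linked.

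The deleted set is chosen using the true graph. Theorem 1 shows that it cannot in general be found from the covariance matrix.

### 6.2 A matching example

**Theorem 4** *Let $k\ge2$, and prescribe any cluster sizes of at least three. There is an extended model with $\mathbf O'=\mathbf O$ in which one latent has at least two children in every cluster, and for which the following holds on a non-empty open set of parameters. The matrix $\Sigma(\theta)$ satisfies PC1–PC3 and is the covariance matrix of a pure linear measurement model with clusters $\mathbf C$.*

After deletion, the remaining children of that latent must lie in a single cluster. Hence at least two variables must go from each of $k-1$ clusters, and the bound $2k-2$ is exact.

### 6.3 Final remarks

The latent mechanisms in our examples are deliberately tuned. The guarantee under study ranges over all such mechanisms, as does Theorem 1 of Silva and Scheines. Our results do not contradict results that assume rank faithfulness. They show that, without A1, generic parameters for the indicators cannot replace that assumption.

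The example of Section 4 works for almost all parameters. Lemma 3 and Theorem 4 work on open sets, which suffices to refute an almost-sure claim, and their variables have finite variance for every $\theta$. We make no claim about rules that use higher moments. Theorem 3 also does not assert that each cluster has a single latent parent.

## 7 Conclusion

When latent mechanisms are arbitrary, assumption A1 cannot simply be dropped from covariance rules that certify individual pairs. For CS1 it can be weakened to linear influence. For a clustering that satisfies the purity conditions it can be dropped entirely, at a worst-case cost of exactly $2k-2$ unidentified indicators, whatever the sizes of the clusters.

## A Appendix

In the constructions below, all sources and errors are independent cosine variables. The latent nodes are the sources and the variables named $U$ and $M$. Other symbols abbreviate expressions in them and in earlier indicators. Matrix square roots are the symmetric positive definite ones.

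**Proof of Lemma 1.** Let $\ell(Q)$ denote either $\sigma_{QA}$ or $\sigma_{QA}\sigma_{CB}-\sigma_{QB}\sigma_{CA}$. Since $e_V$ is independent of all nodes before $V$,
$$\ell(V)=\sum_{P\in pa(V)}\lambda_{VP}\,\ell(P).$$
The numbers $\ell(P)$ are measurable in $\theta$ and do not depend on the coefficients into $V$. Fix all other parameters. If some $\ell(P)\ne0$, the equation $\ell(V)=0$ confines those coefficients to a hyperplane. By Fubini's theorem, each of the finitely many implications fails only on a null set.

Taking $A=P$ in R1 gives $\sigma_{VP}\ne0$, because $\sigma_{PP}>0$. □

**Proof of Lemma 2.** Define $h_j(\sqrt2\cos\omega)=2^{j/2}\cos j\omega$, and set $h_j=0$ outside $[-\sqrt2,\sqrt2]$. Then $|h_j|\le2^{j/2}$. For a cosine variable $R$,
$$E[R^ih_j(R)]=0\quad(i<j),\qquad E[R^jh_j(R)]=1.\tag{1}$$
Put $\alpha=a-a^0$, $\gamma=c-c^0$ and
$$D_t=X_t-a_t^0L-c_t^0U_t=\alpha_tL+r\gamma_tR_t+\big(\gamma_tH_t+\sqrt{\zeta_t}\,e_t\big).$$
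For multi-indices $i,j\in\mathbb N^m$, let
$$T_{ij}=h_{|i|}(L)\prod_{t=1}^m\frac{D_t^{\,i_t+j_t}\,h_{j_t}(R_t)}{\binom{i_t+j_t}{j_t}\,r^{j_t}} .$$

Condition on all $H_t$ and $e_t$. Then $\prod_tD_t^{i_t+j_t}$ is a polynomial of degree at most $|i|+|j|$ in $L,R_1,\dots,R_m$. By (1), a monomial $L^p\prod_t R_t^{q_t}$ contributes to the expectation only if $p\ge|i|$ and every $q_t\ge j_t$. The degree bound forces equality throughout. The coefficient of that monomial is $\prod_t\binom{i_t+j_t}{j_t}\alpha_t^{i_t}(r\gamma_t)^{j_t}$. Thus
$$E\,T_{ij}=\alpha^i\gamma^j,\qquad |T_{ij}|\le\big(K\max_t|D_t|\big)^{|i|+|j|},\qquad K=\sqrt2\max(1,1/r).$$

Expand $F=\sum f_{ij}\alpha^i\gamma^j$. Choose $\varrho>0$ so small that the expansion is valid for $|\alpha_t|,|\gamma_t|\le K\varrho$ and
$$\sum_{(i,j)\ne0}|f_{ij}|(K\varrho)^{|i|+|j|}\le\eta .$$
Set $\hat F=\sum f_{ij}T_{ij}$ when $\max_t|D_t|\le\varrho$, and $\hat F=F(a^0,c^0)$ otherwise. This gives property 1.

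Under the hypothesis of property 2, we have $|D_t|\le(\sqrt2+r\sqrt2+\beta)\delta+\beta\sqrt\delta$. Choose $\delta\le K\varrho$ so that this is at most $\varrho$. The series then always applies and converges uniformly. Termwise expectation gives property 2. □

**Proof of Lemma 3.** Choose $w$ with non-zero entries $a^0,b^0$ at $X,Y$, and zeros elsewhere, such that $\Sigma^0-ww^\top$ is positive definite. Choose $r>0$ such that
$$\Omega=\Sigma^0-ww^\top-3r^2I$$
is positive definite. Let $(K_V)_{V\in\mathbf O}$ be $\Omega^{1/2}$ times a vector of sources. Take further sources $L,R_X,R_Y,S_X,S_Y$. For a constant $\zeta^0\in(0,r^2)$, to be fixed below, define
$$U_V=K_V+\sqrt{2r^2-\zeta^0}\,S_V+rR_V\qquad(V=X,Y),$$
$$X=aL+cU_X+\sqrt{\zeta_X}\,e_X,\qquad Y=bL+dU_Y+\sqrt{\zeta_Y}\,e_Y .$$
Then $\sigma_{XY}=ab+cd\,\Omega_{XY}$. The function
$$\kappa(a,b,c,d)=\frac{cd\,\sigma^0_{XY}}{ab+cd\,\Omega_{XY}}$$
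is analytic near $(a^0,b^0,1,1)$ and equals $1$ there.

Apply Lemma 2 to obtain an estimator $\hat\kappa$ with $|\hat\kappa-1|\le\eta$. We take $\eta$ small enough that the matrix $\Gamma$, indexed by $\mathbf O\setminus\{X,Y\}$ and given by
$$\Gamma_{ZZ}=2r^2,\qquad\Gamma_{ZZ'}=(\hat\kappa-1)\sigma^0_{ZZ'}\quad(Z\ne Z'),$$
is always positive definite. The bound $\beta$ in Lemma 2 can be taken independent of $\zeta^0$. Hence so can $\delta$, and we now fix $\zeta^0<\min(\delta,r^2)$.

Let $N=\Gamma^{1/2}\xi$, where $\xi$ is a vector of new sources. For $Z\ne X,Y$ put
$$M_Z=K_Z+N_Z,\qquad Z=\lambda_ZM_Z+\sqrt{\zeta_Z}\,e_Z .$$
Given all variables defined before $\xi$, the vector $N$ has mean zero and covariance $\Gamma$. Define $\theta^0$ by
$$(a,b,c,d)=(a^0,b^0,1,1),\qquad \zeta_X=\zeta_Y=\zeta^0,\qquad\lambda_Z=1,\qquad\zeta_Z=r^2 .$$

Near $\theta^0$ we have $E\hat\kappa=\kappa$, so
$$\sigma_{XY}=\frac{cd}{\kappa}\sigma^0_{XY},\quad\sigma_{XZ}=c\lambda_Z\sigma^0_{XZ},\quad\sigma_{YZ}=d\lambda_Z\sigma^0_{YZ},\quad\sigma_{ZZ'}=\kappa\lambda_Z\lambda_{Z'}\sigma^0_{ZZ'} .$$
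Therefore $\Sigma(\theta)=\Sigma^0[s,v]$ with
$$s_X=c/\sqrt\kappa,\qquad s_Y=d/\sqrt\kappa,\qquad s_Z=\lambda_Z\sqrt\kappa,\qquad v_V=\sigma_{VV}.$$
At $\theta^0$ we have $s=\mathbf 1$ and $v_V=w_V^2+\Omega_{VV}+3r^2=\sigma^0_{VV}$ for every $V$.

Finally, $s$ does not depend on $\zeta$, while $\partial v/\partial\zeta=I$. Moreover,
$$s_X/s_Y=c/d,\qquad s_Xs_Y=(ab+cd\,\Omega_{XY})/\sigma^0_{XY}.$$
Since $b^0\ne0$, the derivative of $s$ with respect to $c$, $a$ and the $\lambda_Z$ is invertible at $\theta^0$. So $\theta\mapsto(s,v)$ is a submersion near $\theta^0$. □

**Proof of Theorem 1.** Suppose that $X\prec Y$ have a common parent $L$. Almost surely, R1 gives $\sigma_{LX}\ne0$, and R1 applied to $Y$ then gives $\sigma_{YX}\neq0$. This proves the first assertion.

For the second, take a model whose observed variables have no children. Its covariance matrix is $\Lambda\Phi\Lambda^\top+\mathrm{diag}(\zeta)$ with $\Phi$ fixed. Suppose that the set in the theorem has positive measure.

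Write row $V$ of $\Lambda$ in polar form as $s_Vu_V$, with $s_V>0$ and $u_V$ a unit vector. If $V$ has no parents, put $u_V=0$ and treat $s_V$ as an unused coordinate. By Fubini's theorem, there are directions $(u_V)$ for which the section of the set in $(s,\zeta)$ has positive measure. Replacing $\zeta$ by the vector $v$ of observed variances has Jacobian one.

Choose a density point $(s^0,v^0)$ belonging to this section, and let $\Sigma^0$ be the covariance matrix there. It is positive definite, and $\sigma^0_{XY}\ne0$. The matrix at $(s,v)$ is $\Sigma^0[s/s^0,v]$. Hence $\{(s,v):\Sigma^0[s,v]\in\mathcal R\}$ meets every neighborhood of $(\mathbf 1,v^0)$ in positive measure.

Now take the model of Lemma 3. A submersion is locally a coordinate projection, so in that model $\Sigma(\theta)\in\mathcal R$ on a set of positive measure. But there $X$ and $Y$ have a common latent parent, contrary to the soundness of $\mathcal R$. □

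Under linear influence, all covariances are polynomials in $\theta$. The next lemma permits substitution for a variable that is not the last one.

**Lemma 4** *Assume linear influence. Let $V,Z,W$ be distinct observed variables, and let $K\prec V$ be any node. Suppose that $\mathcal T(V,K,Z,W)$ holds identically in $\theta$, and that neither $\rho_{KZ.V}$ nor $\rho_{KW.V}$ vanishes identically. Then $\mathcal T(P,K,Z,W)$ holds identically for every parent $P$ of $V$.*

**Proof.** Write $Z=\tau_ZV+Z'$ and $W=\tau_WV+W'$, where $\tau_Z,\tau_W$ are the total effects of $V$. None of $\tau_Z,\tau_W,Z',W',K$ involves $e_V$ or the parameters of the equation for $V$.

Multiply the coefficients into $V$ by $x>0$ and multiply $\zeta_V$ by $x^2$. This replaces $V$ by $xV$. The coefficient of $x^2$ in $\sigma_{VK}\sigma_{ZW}-\sigma_{VZ}\sigma_{KW}$ is then
$$\tau_Z(\sigma_{VK}\sigma_{VW'}-\sigma_{VV}\sigma_{KW'})=\tau_Z(\sigma_{VK}\sigma_{VW}-\sigma_{VV}\sigma_{KW}).$$
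This product vanishes identically, and its second factor is a non-zero polynomial. So $\tau_Z=0$, and by symmetry $\tau_W=0$.

The tetrad differences are consequently linear forms in the coefficients $\lambda_{VP}$. The coefficient of each $\lambda_{VP}$ must vanish, which is the conclusion. □

**Proof of Theorem 2.** Suppose that CS1 applies on a set of positive measure, and that $X=X_1$ and $Y=Y_1$ have a common parent $L$. The equalities of CS1 are then polynomial identities, and we may calculate with rational functions of $\theta$. By symmetry assume $X\prec Y$. Let $(Z,W)$ be either $(X_2,X_3)$ or $(Y_2,Y_3)$.

Lemma 4 with $V=Y$ and $K=X$ gives $\mathcal T(L,X,Z,W)$. Together with $\mathcal T(X,Y,Z,W)$, this yields
$$\sigma_{LW}=\frac{\sigma_{LX}\sigma_{ZW}}{\sigma_{XZ}},\qquad\sigma_{LZ}=\frac{\sigma_{LX}\sigma_{ZW}}{\sigma_{XW}}=\frac{\sigma_{LX}\sigma_{YZ}}{\sigma_{XY}}.\tag{2}$$
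By R1 and non-degeneracy,
$$\sigma_{XX}\sigma_{LW}-\sigma_{XL}\sigma_{XW}=\frac{\sigma_{LX}}{\sigma_{XZ}}(\sigma_{XX}\sigma_{ZW}-\sigma_{XZ}\sigma_{XW})$$
is not identically zero. The same holds with $Z$ and $W$ exchanged.

Lemma 4 with $V=X$ and $K=L$ now gives $\sigma_{LL}\sigma_{ZW}=\sigma_{LZ}\sigma_{LW}$. Substituting (2),
$$\frac{\sigma_{XZ}}{\sigma_{YZ}}=\frac{\sigma_{LX}^2}{\sigma_{LL}\sigma_{XY}} .$$
The right side is the same for $Z=X_2$ and $Z=Y_2$. This contradicts the inequality in CS1. □

For Theorem 3, fix a parameter at which R1, R2 and PC1–PC3 hold. A *proxy assignment* on $\mathbf S\subseteq\mathbf O'$ is a map $n$ from $\mathbf S$ to the nodes of $G$, together with non-zero numbers $g_A$, such that
$$\sigma_{n(A)n(B)}=g_Ag_B\,\sigma_{AB}\qquad\text{for all distinct }A,B\in\mathbf S.\tag{3}$$
The map need not be injective. By (3), each equality of PC1 and each inequality of PC2 among members of $\mathbf S$ also holds for their proxies.

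**Lemma 5** *Let $n$ be a proxy assignment on $\mathbf S$, where $|\mathbf S|\ge4$. Suppose that $n(V)=V$, that $n(A)\prec V$ for all other $A\in\mathbf S$, and that $\mathbf S$ contains at least three members of the cluster of $V$. Let $P$ be a parent of $V$ with $\sigma_{Pn(A)}\ne0$ for some $A\in\mathbf S\setminus\{V\}$. Then changing $n(V)$ to $P$ gives a proxy assignment, with all $g_A$ for $A\neq V$ unchanged.*

**Proof.** For $A\in\mathbf S\setminus\{V\}$ put $q(A)=\sigma_{Pn(A)}/\sigma_{Vn(A)}$. The denominator is non-zero by (3) and PC3.

Let $V',V''\in\mathbf S$ be two other members of the cluster of $V$. For distinct $A,B\in\mathbf S\setminus\{V,V'\}$, PC1 gives
$$\sigma_{Vn(A)}\,\sigma_{n(V')n(B)}=\sigma_{Vn(B)}\,\sigma_{n(V')n(A)}\ne0 .$$
By R2, the equality also holds with $P$ in place of $V$. Dividing the two equalities gives $q(A)=q(B)$.

So $q$ is constant on $\mathbf S\setminus\{V,V'\}$, and likewise on $\mathbf S\setminus\{V,V''\}$. These sets intersect and cover $\mathbf S\setminus\{V\}$. Hence $q$ is constant, and it is non-zero by hypothesis. Multiplying $g_V$ by this constant restores (3). □

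**Proof of Theorem 3.**

*Step 1: the deleted variables.* For $V\in\mathbf O'$, let $f(V)\preceq V$ be the earliest member of $\mathbf O'$ linked to $V$. List each cluster in non-decreasing order of $f$, breaking ties arbitrarily. Let $f_i$ be the value of $f$ at the third member of $\mathbf C_i$, and number the clusters so that $f_1\preceq f_i$ for all $i$. Delete the first two members of each of $\mathbf C_2,\dots,\mathbf C_k$.

Suppose that two remaining variables $X\prec Y$, in different clusters $\mathbf C_i$ and $\mathbf C_j$, are linked. Then $f(X),f(Y)\preceq X$. Each of these two clusters that is not $\mathbf C_1$ has lost its first two members, so its third value of $f$ is at most $X$. There is at least one such cluster, so $f_1\preceq X$ too. In all cases $f_i,f_j\preceq X$. Therefore
$$\mathbf S=\{V\in\mathbf O':V\preceq X\}\ \cup\ \{V\in\mathbf C_i\cup\mathbf C_j:f(V)\preceq X\}$$
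contains $X$, $Y$, and at least three members of each of the two clusters.

*Step 2: replacing the variables after $X$.* Let $L=X$ if $X$ is a parent of $Y$. Otherwise let $L$ be a common parent of $X$ and $Y$. In both cases $L$ is a parent of $Y$, $L\preceq X$ and $\sigma_{LX}\ne0$.

Every other $V\in\mathbf S$ after $X$ satisfies $f(V)\preceq X\prec V$. It therefore has a parent $P_V$ that is either $f(V)$ or a parent of $f(V)$. By positive variance or R1, $\sigma_{P_Vf(V)}\ne0$. Also $P_V\preceq X$.

Start from the identity assignment, with all $g_A=1$. Process the members of $\mathbf S$ after $X$ from last to first, replacing $Y$ by $L$ and each other $V$ by $P_V$. When a variable is processed, all other proxies precede it. The variables $X$ and $f(V)$ belong to $\mathbf S$ and are still their own proxies, so the required non-zero covariance is available. Thus Lemma 5 applies at every step. We end with
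$$n(X)=X,\qquad g_X=1,\qquad n(Y)=L,\qquad n(A)\preceq X\ \text{ for all }A\in\mathbf S.$$

*Step 3: $X$ is the proxy of no other variable.* Suppose that $n(A)=X$ with $A\ne X$. Choose $B\in\mathbf S\setminus\{X,A\}$ in the cluster of $X$, and choose $C\in\mathbf S\setminus\{X,A,B\}$. Passing to proxies in the PC1 equation $\sigma_{XA}\sigma_{BC}=\sigma_{XC}\sigma_{BA}$ gives
$$\sigma_{XX}\,\sigma_{n(B)n(C)}=\sigma_{Xn(C)}\,\sigma_{n(B)X}.$$
Apply (3) to the pairs $BC$, $XC$ and $BX$, and cancel $g_Bg_C$. The result is $\rho_{BC.X}=0$, contrary to PC3.

*Step 4: replacing $X$.* By Step 3, all other proxies strictly precede $X$. In particular $L\ne X$, so $L$ is a parent of $X$. Since $\sigma_{Ln(Y)}=\sigma_{LL}>0$, Lemma 5 lets us set $n(X)=L$.

Choose other members $X',Y'\in\mathbf S$ of the clusters of $X$ and $Y$. Since $n(X)=n(Y)$,
$$\sigma_{n(X)n(X')}\,\sigma_{n(Y)n(Y')}=\sigma_{n(X)n(Y')}\,\sigma_{n(X')n(Y)} .$$
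This contradicts PC2 and proves the first assertion.

*Step 5: edges within a cluster.* Delete the first two members of $\mathbf C_1$ as well. Suppose that $X\to Y$ is an edge between remaining members of $\mathbf C_i$. Define $\mathbf S$ as in Step 1, with $j=i$. It contains $X$, $Y$ and the two deleted members of $\mathbf C_i$, so Lemma 5 again applies. Step 2 gives $n(Y)=X$, which Step 3 excludes. □

**Proof of Theorem 4.** Take a source $L$, and let $V=a_VL+\sqrt{\zeta_V}\,e_V$ for $V\in\mathbf C_1$. In each cluster $\mathbf C_j$ with $j\ge2$, choose two members $A_j,B_j$. Using new sources $H_j,R_{A_j},R_{B_j}$, define
$$U_V=H_j+R_V,\qquad V=a_VL+c_VU_V+\sqrt{\zeta_V}\,e_V\qquad(V=A_j,B_j).$$
Call the observed variables defined so far *early*. They are all children of $L$.

Put $q_V=c_V/a_V$ for $V=A_j,B_j$, and $p_j=q_{A_j}q_{B_j}$. Apply Lemma 2 at the point where all coefficients equal $1$. With $m=1$ it gives a bounded estimator $\hat q_V$ that uses only $L,R_V,U_V,V$. With $m=2$ it gives a bounded estimator $\hat p_j$. Restrict $\theta$ to an open set on which all coefficients are close to $1$ and all error variances are small, so that these estimators are unbiased.

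For $j\ge2$ define
$$J_j=L+R_{A_j}\hat q_{B_j}+R_{B_j}\hat q_{A_j}.$$
The source $R_{A_j}$ is jointly independent of $L$, $\hat q_{B_j}$, the early variables other than $A_j$, the difference $A_j-c_{A_j}R_{A_j}$, and all $J_l$ with $l\ne j$. The symmetric statement holds for $R_{B_j}$. Consequently $EJ_j=0$ and
$$\begin{aligned}
E[J_jA_j]&=a_{A_j}+c_{A_j}q_{B_j}=a_{A_j}(1+p_j),\\
E[J_jB_j]&=a_{B_j}+c_{B_j}q_{A_j}=a_{B_j}(1+p_j),\\
E[J_jV]&=a_V\quad\text{for early }V\notin\mathbf C_j,\\
E[J_jJ_l]&=1\quad\text{for }l\ne j .
\end{aligned}\tag{4}$$
Also $\sigma_{A_jB_j}=a_{A_j}a_{B_j}(1+p_j)$, while every other pair of early variables has $\sigma_{VW}=a_Va_W$.

Let $\Gamma_j$ be indexed by $\mathbf C_j\setminus\{A_j,B_j\}$, with off-diagonal entries $1+\hat p_j-J_j^2$ and constant diagonal $T$. The off-diagonal entries are uniformly bounded, so we can fix $T\ge3$ such that every $\Gamma_j$ is always positive definite. With vectors $\xi_j$ of new sources, define the remaining indicators by
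$$M_Z=J_j+(\Gamma_j^{1/2}\xi_j)_Z,\qquad Z=a_ZM_Z+\sqrt{\zeta_Z}\,e_Z\qquad(Z\in\mathbf C_j\setminus\{A_j,B_j\}).$$
For distinct such $Z,Z'$ in the same cluster,
$$\sigma_{M_ZM_{Z'}}=E[J_j^2]+E[1+\hat p_j-J_j^2]=1+p_j.$$
The added terms are uncorrelated with the early variables, with every $J_l$, and across clusters. Together with (4), this gives
$$\sigma_{VW}=a_Va_W\phi_{ij}\quad(V\in\mathbf C_i,\ W\in\mathbf C_j,\ V\ne W),\qquad\Phi=\mathbf 1\mathbf 1^\top+\mathrm{diag}(0,p_2,\dots,p_k).$$
The matrix $\Phi$ is positive definite because every $p_j>0$.

For $V\in\mathbf C_i$ put $\psi_V=\sigma_{VV}-a_V^2\phi_{ii}$. These numbers are positive when the coefficients are close enough to $1$:

- in $\mathbf C_1$, we have $\psi_V=\zeta_V$;
- for $V=A_j,B_j$, we have $\psi_V=2c_V^2-a_V^2p_j+\zeta_V$;
- for the other members of $\mathbf C_j$, we have $\psi_V\ge a_V^2(T-1-p_j)+\zeta_V$.

So $\Sigma(\theta)$ is the covariance matrix of the pure linear model with loadings $a_V$, latent covariance $\Phi$ and error variances $\psi_V$. This gives PC1, and PC2 follows from $\phi_{ii}\phi_{jj}>\phi_{ij}^2$.

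Finally, all covariances are positive. For distinct $V\in\mathbf C_i$, $W\in\mathbf C_j$ and $Z\in\mathbf C_l$,
$$\sigma_{ZZ}\sigma_{VW}-\sigma_{VZ}\sigma_{WZ}=a_Va_W\big[\psi_Z\phi_{ij}+a_Z^2(\phi_{ll}\phi_{ij}-\phi_{il}\phi_{jl})\big].$$
The inner difference is zero if $l\in\{i,j\}$, and equals $\phi_{ll}\phi_{ij}-1\ge0$ otherwise. The whole expression is therefore positive, which gives PC3. □
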